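# Resampling Linear Rank Statistics with Empirical Beta Copulas: A Resonance at Frequency √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed beta bootstrap recomputes a rank statistic on samples drawn from the empirical beta copula. It is defined for every rank statistic, but its justification through the empirical copula process covers only smooth functionals. We determine exactly for which bivariate linear rank statistics it is consistent, for a smooth copula and arbitrary arrays of scores satisfying the Lindeberg condition. Expand the scores in discrete orthogonal polynomials. Then the bootstrap is consistent if and only if the components with degree of order $\sqrt n$ are negligible. Both slower and faster oscillations are harmless, and the criterion does not depend on the copula. When it fails, the mean variance of the limiting bootstrap law is too large, by a factor of at most $1+2/(3\sqrt3)$. Under independence the largest factor is exactly $5/4$. The usual finite-difference estimator of a partial derivative of the copula is an example of failure. Lowering the degree of the beta kernels restores consistency for all scores.

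## 1 Introduction

Let $(X_{i1},X_{i2})$, $i\in\{1,\dots,n\}$, be a random sample from a distribution with continuous margins and copula $C$, and let $R_{ij}$ be the rank of $X_{ij}$ in the $j$th margin. Put
$$
p_r(u)=\binom{n-1}{r-1}u^{r-1}(1-u)^{n-r},\qquad r\in\{1,\dots,n\},
$$
so that $np_r$ is the density of the beta distribution $\mathcal B(r,n+1-r)$. The empirical beta copula $\mathbb C_n^\beta$ of [20] is the copula with density
$$
q(u,v)=n\sum_{i=1}^n p_{R_{i1}}(u)\,p_{R_{i2}}(v). \tag{1}
$$

Kiriliouk, Segers and Tsukahara [9, Algorithm 3.4] propose to approximate the law of a rank statistic by drawing $n$ points from $\mathbb C_n^\beta$, ranking them, and recomputing the statistic. This *smoothed beta bootstrap* has no tuning parameter and produces no ties, so it can be applied to any function of the ranks. For which functions does it give the right answer?

We settle this question for the linear rank statistics
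$$
T_n=\sum_{i=1}^n a_n(R_{i1},R_{i2}), \tag{2}
$$
where the scores $a_n$ may depend on $n$ in any way and need not be smooth. One might expect the bootstrap to work up to some degree of roughness and to fail beyond it. Instead, it fails in a single band of frequencies and works on both sides of that band.

Informally, the reason is as follows. A resampled point is displaced twice, first by the beta noise and then by the re-ranking. Both displacements have order $n^{-1/2}$, but the second is shared by all nearby points. The density (1) retains the sampling noise of the data at wavelengths of order $n^{-1/2}$ and longer, and re-ranking slides the scores across this frozen noise. Slowly varying scores are insensitive to the shift, and rapidly varying scores are orthogonal to the noise. At wavelength $n^{-1/2}$ neither is true, and the bootstrap statistic acquires a fluctuation that $T_n$ does not have.

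Section 2 fixes the setting and reviews earlier work. Section 3 gives the criterion, bounds the error when it fails, and describes a remedy. Section 4 treats three examples, and Section 5 lists some limitations. The proofs are in the Appendix.

## 2 Review on linear rank statistics and their bootstrap

### 2.1 Linear rank statistics

We regard $a=a_n$ as an $n\times n$ matrix and write $\langle a,b\rangle=\sum_{r,s}a_{rs}b_{rs}$ and $\|a\|^2=n^{-1}\langle a,a\rangle$. Let $\Pi$ be the permutation matrix with ones at the rank pairs, so that $T_n=\langle a,\Pi\rangle$.

Put $J_r=((r-1)/n,r/n]$. For a copula $D$, let $A(D)_{rs}$ be $n$ times the $D$-mass of $J_r\times J_s$. The matrix $A(D)$ is doubly stochastic. The population counterpart of $T_n$ is $\langle a,A(C)\rangle$, and we want to estimate the law of
$$
Z_n=\langle a,\Pi-A(C)\rangle .
$$
Adding constants to rows or columns of $a$ does not change $Z_n$. Hence only the last requirement below is a restriction.

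**Condition 2.1.** The rows and columns of $a$ sum to zero, $\|a\|=1$, and $n^{-1}\sum_{r,s}a_{rs}^2\,1\{|a_{rs}|>\varepsilon\}\to0$ for every $\varepsilon>0$.

Under independence, this is the Lindeberg condition of the combinatorial central limit theorem [7, 15]. Under dependence, the classical theory concerns a fixed, regular score function [18]. Later work treats scores of bounded variation [16], possibly in a weighted sense [3, 4]. See also [11] for the removal of continuity assumptions in arguments of this kind.

### 2.2 Smoothed beta bootstrap

Let $\Pi^\#$ be the permutation matrix of the ranks of $n$ independent draws from $\mathbb C_n^\beta$. Set
$$
T_n^\#=\langle a,\Pi^\#\rangle,\qquad Z_n^\#=\langle a,\Pi^\#-A(\mathbb C_n^\beta)\rangle .
$$
We write $\Pr^\#$ and $\mathrm E^\#$ for probability and expectation given the data.

Consistency of this scheme for the empirical copula process is proved in [9, Proposition 3.3] and extended to other smoothers in [10]. Through integration by parts, such results handle scores of bounded variation. They do not reach oscillating scores, and they give no necessary condition.

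For sums of independent variables, Mammen [13] shows that Efron's bootstrap is consistent exactly when the normal approximation holds. For Chatterjee's rank correlation, which is not of the form (2), Efron's bootstrap fails despite asymptotic normality [12]. The failure found here concerns linear statistics and a bootstrap without ties.

## 3 Resampling linear rank statistics with empirical beta copulas

**Condition 3.1.** One of the following holds.

(a) $C$ has a density $c$ that is positive and continuously differentiable on $[0,1]^2$.

(b) $C$ is three times continuously differentiable on $(0,1)^2$, with positive density there. Moreover, for some fixed $\varepsilon\in(0,1/2)$, the score $a_{rs}$ does not change when $r$ or $s$ varies within $[1,\varepsilon n]$ or within $[(1-\varepsilon)n,n]$.

Case (a) includes the independence, Frank and Plackett copulas. Case (b) includes the Gauss, Gumbel–Hougaard and positively dependent Clayton copulas, for statistics that use the empirical copula away from the boundary.

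### 3.1 A necessary and sufficient condition

Consider the symmetric, doubly stochastic matrix $P_{rs}=n\int_0^1p_rp_s$. The Bernstein–Durrmeyer operator $f\mapsto n\sum_rp_r\int p_rf$ has the orthonormal Legendre polynomials $L_k$ on $[0,1]$ as eigenfunctions [5], with eigenvalues
$$
\lambda_k=\prod_{j=1}^k\frac{n-j}{n+j},\qquad k\in\{0,\dots,n-1\}.
$$
Therefore the vectors
$$
\phi_k(r)=(n/\lambda_k)^{1/2}\int_0^1p_rL_k \tag{3}
$$
form an orthonormal basis of $\mathbb R^n$, and $P\phi_k=\lambda_k\phi_k$. Since $\phi_k$ is a polynomial of degree $k$ in $r$, these are the discrete Chebyshev polynomials.

Put $\hat a_{kl}=n^{-1/2}\phi_k^\top a\,\phi_l$, so that $\sum\hat a_{kl}^2=1$, and define
$$
\Delta_n=\frac1n\langle a,\,PaP-P^2aP^2\rangle=\sum_{k,l}\hat a_{kl}^2\,\lambda_k\lambda_l(1-\lambda_k\lambda_l)\in[0,\tfrac14].
$$
This number can be computed from the scores before any data are seen.

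**Theorem 3.2.** *Assume Conditions 2.1 and 3.1. There are constants $\sigma_n$, bounded away from zero and infinity, such that $Z_n/\sigma_n\rightsquigarrow N(0,1)$. The following statements are equivalent.*

*(i) $\sup_z|\Pr^\#(Z_n^\#\le z)-\Pr(Z_n\le z)|\to0$ in probability.*

*(ii) For some functions $t_n$ of the data, $\sup_z|\Pr^\#(T_n^\#-t_n\le z)-\Pr(Z_n\le z)|\to0$ in probability.*

*(iii) $\Delta_n\to0$.*

*(iv) For every $\delta\in(0,1)$,*
$$
\sum_{\delta n\le k^2+l^2\le n/\delta}\hat a_{kl}^2\to0 .
$$

By (ii), a failure cannot be repaired by another centring or by a bias correction.

### 3.2 Size of the error

Let $H_n$ be the conditional law of $Z_n^\#/\sigma_n$, viewed as a random probability measure.

**Theorem 3.3.** *Assume Conditions 2.1 and 3.1. The sequence $(H_n)$ is tight. If $H_n\rightsquigarrow H$ and $\Delta_n\to\Delta$ along a subsequence, then*
$$
1\le \mathrm E\operatorname{Var}(H)\le1+\frac{2}{3\sqrt3},
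$$
*with equality on the left if and only if $\Delta=0$.*

*If $C$ is the independence copula, then*
$$
\mathrm E\operatorname{Var}(H)=1+\Delta\le\frac54 ,
$$
*and $H_n([-z,z])\le2\Phi(z)-1+o_p(1)$ for every $z>0$, where $\Phi$ is the standard normal distribution function.*

Under independence, symmetric bootstrap intervals therefore have at least their nominal coverage asymptotically, whatever the scores. Section 4.3 shows that the value $5/4$ is attained.

### 3.3 Bootstrap with a lower degree

The failure arises because smoothing and re-ranking act on the same scale. The next algorithm separates the two scales.

**Algorithm 3.4.** Given the ranks and a degree $m\le n$:

1. Choose $i$ uniformly from $\{1,\dots,n\}$.
2. Independently for $j=1,2$, draw $U_j$ uniformly from $J_{R_{ij}}$ and put $k_j=\lceil mU_j\rceil$.
3. Independently draw $V_j\sim\mathcal B(k_j,m+1-k_j)$, and return $(V_1,V_2)$.

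The law $\mathbb C_{n,m}$ of the output is the Bernstein copula [19] of the empirical checkerboard copula, and $\mathbb C_{n,n}=\mathbb C_n^\beta$.

**Theorem 3.5.** *Assume Conditions 2.1 and 3.1, and let $m/\log n\to\infty$ and $m/n\to0$. If $Z_n^\#$ is defined with $\mathbb C_{n,m}$ in place of $\mathbb C_n^\beta$, then statement (i) of Theorem 3.2 holds.*

The resample still has size $n$, and the choice of $m$ does not depend on the scores.

## 4 Examples

### 4.1 A fixed score function

Let $\psi\in L^2([0,1]^2)$ not be of the form $f(u)+g(v)$. Take as scores its averages over the cells $J_r\times J_s$, centred and normalized. The cell averages converge in $L^2$, so Condition 2.1 holds.

We have $\|PaP-a\|\to0$ for Lipschitz $\psi$, and hence for every $\psi$, because $P$ is a contraction. Thus $\Delta_n\to0$. Under Condition 3.1(a), the smoothed beta bootstrap is consistent for every square-integrable score function.

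### 4.2 Estimated partial derivatives

Let $\tilde{\mathbb C}_n$ be the empirical distribution function of the points $(R_{i1}/n,R_{i2}/n)$. Fix $(u,v)\in(0,1)^2$ and consider
$$
\frac{\tilde{\mathbb C}_n(u+h_n,v)-\tilde{\mathbb C}_n(u-h_n,v)}{2h_n},\qquad h_n\to0,\quad nh_n\to\infty .
$$
The normalized scores are $a=\sqrt n\,fg^\top$, where $f$ and $g$ are the centred indicators of $(n(u-h_n),n(u+h_n)]$ and $[1,nv]$, scaled to unit length. Their largest entry is $O((nh_n)^{-1/2})$, so Condition 2.1 holds. So does the restriction on the scores in Condition 3.1(b).

Suppose $\sqrt n\,h_n\to\eta\in[0,\infty]$, and put $\gamma(t)=\mathrm E(1-t|N|)_+$ with $N$ standard normal. By Lemma A.5, for $r/n\to u$ the $r$th row of $P^k$ is asymptotically normal with mean $r$ and variance $2knu(1-u)$. Hence $f^\top P^kf\to\gamma(\sqrt k\,\theta)$, where $\theta=\{u(1-u)/2\}^{1/2}/\eta$. Since $g^\top P^kg\to1$,
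$$
\Delta_n\to\gamma(\theta)-\gamma(\sqrt2\,\theta).
$$

The bootstrap is therefore consistent if $\eta=0$ or $\eta=\infty$, and inconsistent for every other $\eta$. Spacings proportional to $n^{-1/2}$ are the customary choice for this estimator in the multiplier method [17], [9, Section 2.2]. For $u=1/2$ and $h_n=n^{-1/2}$, the limit of $\Delta_n$ is about $0.109$.

### 4.3 A single frequency

Take $a=\sqrt n\,\phi_k\phi_1^\top$ with $k^2/n\to t\in(0,\infty)$. By (3) and $|L_k|\le\sqrt{2k+1}$, the entries of $a$ tend to zero uniformly. Here $\Delta_n\to e^{-t}-e^{-2t}$, which equals $1/4$ for $t=\log2$.

## 5 Concluding Remarks

For smooth copulas, the smoothed beta bootstrap handles all bivariate linear rank statistics of Lindeberg type except those with a component at frequency $\sqrt n$. The number $\Delta_n$ measures that component.

Theorem 3.3 concerns the variances of limit laws, and we do not prove convergence of the bootstrap moments. Nor do we claim that the constant $2/(3\sqrt3)$ is sharp. Scores concentrated in a corner with tail dependence are not covered. Finally, the proof uses that the density (1) stays bounded in $L^2$, which fails in dimension three and higher.

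## Appendix: Mathematical Proofs

The letter $K$ denotes constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $\circ$ for the entrywise product.

All asymptotic statements also hold along subsequences. We apply results on deterministic sequences, conditionally, to random sequences whose hypotheses hold in probability. This is legitimate because, outside an event of small probability, the hypotheses hold with deterministic bounds.

### Three lemmas on permanents

Let $M$ be a nonnegative $n\times n$ matrix whose entries have sum $S>0$. Let $\mathbf 1+\alpha$ and $\mathbf 1+\beta$ be the vectors of row and column sums of $(n/S)M$, and put
$$
B=(n/S)M-n^{-1}(\mathbf 1+\alpha)(\mathbf 1+\beta)^\top .
$$
Then $\alpha$, $\beta$, and all rows and columns of $B$ sum to zero. Call the sequence $M$ *regular* if

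- $|\alpha|+|\beta|+\|B\|_F=O(1)$ and $\limsup\|B\|_{op}<1$;
- $|\alpha|_\infty$, $|\beta|_\infty$ and the largest Euclidean norm of a row or column of $B$ tend to zero.

The first lemma is a version of McCullagh's approximation [14]; see [6, 21] for recent proofs in the doubly stochastic case. The representation by gamma and complex Gaussian variables is also used in [6]. We give a proof because our matrices are not doubly stochastic and their entries are not $O(1/n)$.

**Lemma A.1.** *If $M$ is regular, then $\operatorname{per}M=n!\,(S/n^2)^n\{\Psi(\alpha,\beta,B)+o(1)\}$, where*
$$
\Psi(\alpha,\beta,B)=\det(I-B^\top B)^{-1/2}\exp\Big\{-\frac12\binom\alpha\beta^{\!\top}\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}^{-1}\binom\alpha\beta\Big\}.
$$

*Proof.* We may take $S=n$. Fix $\theta>1$ with $\theta^4\|B\|_{op}\le1$ for large $n$. Let $B=\sum_ls_lu_lv_l^\top$ be a singular value decomposition, let $g_0,g_1,\dots$ be independent standard complex normal variables, and put
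$$
X=\sum_{l\ge1}\sqrt{s_l}\,g_lu_l,\qquad Y=\sum_{l\ge1}\sqrt{s_l}\,\bar g_lv_l .
$$
By Wick's formula,
$$
\operatorname{per}M=\mathrm E\prod_i\Big\{\frac{g_0(1+\alpha_i)}{\sqrt n}+X_i\Big\}\Big\{\frac{\bar g_0(1+\beta_i)}{\sqrt n}+Y_i\Big\}.
$$
Factor out $|g_0|^{2n}/n^n$ and absorb the phase of $g_0$ into the other variables. This gives $(n^n/n!)\operatorname{per}M=\mathrm EF(n/\Gamma)$, where $\Gamma$ has density $t^ne^{-t}/n!$ and
$$
F(z)=\mathrm E\prod_i(1+w_i)(1+w_i'),\qquad w=\alpha+\sqrt z\,X,\quad w'=\beta+\sqrt z\,Y .
$$
Note that $\sum w_i=\sum w_i'=0$.

The covariance matrix $\Sigma=(BB^\top)^{1/2}$ of $X$ satisfies $\|\Sigma\|_F=O(1)$. Since $\Sigma_{ii}^2\le(BB^\top)_{ii}$, it also satisfies $|\Sigma|_\infty\to0$. The same holds for $Y$.

*Step 1: small values of $\Gamma$.* Put $V=|X|^2=|Y|^2$. The inequality of arithmetic and geometric means gives $\prod|1+w_i|^2\le(1+|w|^2/n)^n$, and $|w|^2\le K+\theta zV$. Thus $|F(n/t)|\le K\,\mathrm E(1+\theta V/t)^n$. Since $x^n/n!\le\theta^{-n}e^{\theta x}$, the event $\{\Gamma<n/\theta\}$ contributes at most
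$$
Kn\,\theta^{-n}e^{(\theta-1)n/\theta}\,\mathrm Ee^{\theta^2V}.
$$
This tends to zero, because $\log\theta>(\theta-1)/\theta$ and $\mathrm Ee^{\theta^2V}=\prod(1-\theta^2s_l)^{-1}\le e^{K\sqrt n}$.

*Step 2: uniform integrability for $z\le\theta$.* Choose a smooth concave function $h\ge\log$ on $[0,\infty)$, with $0\le h'\le\theta$, that equals $\log$ on a neighbourhood of $[1,\infty)$. On $\mathbb C=\mathbb R^2$, put $f(\zeta)=h(|1+\zeta|^2)-2\operatorname{Re}\zeta$. Then
$$
\nabla^2f\le2\theta I,\qquad f(\zeta)\le\operatorname{Re}(-\zeta^2+\tfrac23\zeta^3)+K|\zeta|^4,\qquad|\nabla f(\zeta)+2\bar\zeta|\le K|\zeta|^2 .
$$
View $\Lambda=\theta\sum_if(w_i)$ as a function of the real standard normal vector $\sqrt2(\operatorname{Re}g_l,\operatorname{Im}g_l)_l$. Its Hessian is at most $\theta^3\|B\|_{op}I\le\theta^{-1}I$.

By the Bakry–Émery criterion [2], a density $e^{-W}$ with $\nabla^2W\ge\kappa I$ satisfies the logarithmic Sobolev inequality: relative entropy is at most $(2\kappa)^{-1}$ times relative Fisher information. Apply this to the standard normal law, taken relative to its tilt by $e^\Lambda$. We obtain
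$$
\log\mathrm Ee^\Lambda\le\mathrm E\Lambda+K\,\mathrm E|\nabla\Lambda|^2 .
$$
We have $\mathrm Ew_i^k=\alpha_i^k$ and $\sum\mathrm E|w_i|^4\le K$. Hence $\mathrm E\Lambda\le K$ and
$$
\mathrm E|\nabla\Lambda|^2\le K\,\mathrm E\Big(|\Sigma^{1/2}w|^2+\sum_i|w_i|^4\Big)\le K .
$$
Since $\prod|1+w_i|^{2\theta}\le e^\Lambda$, and likewise for $w'$, the integrand of $F(z)$ is bounded in $L^\theta$.

*Step 3: the limit for $z=z_n\to1$.* We have $\sum\mathrm E|w_i|^5\to0$. Moreover,
$$
\mathrm E\Big|\sum_i\alpha_i^jX_i^k\Big|^2=k!\sum_{i,i'}\alpha_i^j\alpha_{i'}^j(\Sigma_{ii'})^k
$$
is bounded for $j+k=2$ and tends to zero for $j+k\ge3$. Expanding $\log(1+w_i)$ to fourth order, we find that the integrand equals
$$
\exp\Big(-\tfrac12\sum_iw_i^2-\tfrac12\sum_iw_i'^2\Big)+o_p(1).
$$
Gaussian integration in each $g_l$ shows that this exponential is bounded in $L^\theta$ and has mean $\Psi(\alpha,\beta,zB)$. Thus $F(z_n)=\Psi(\alpha,\beta,B)+o(1)$. As $F$ is bounded on $(0,\theta]$ and $n/\Gamma\to1$ in probability, the lemma follows. ∎

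For a nonnegative matrix $Q$, let $\Pi_Q$ be a random permutation matrix with probabilities proportional to the product of the selected entries of $Q$.

**Lemma A.2.** *Let $Q$ be regular, with $S=n+O(1)$.*

*(a) Suppose that $|b|_\infty\to0$, that $v_n=\langle b\circ b,Q\rangle=O(1)$, and that the vectors of row and column sums of $Q\circ b$ tend to zero in Euclidean norm. Then $\mathrm E\exp(\mathrm it\langle b,\Pi_Q-Q\rangle)=e^{-t^2v_n/2}+o(1)$.*

*(b) If the entries of $Q$ in a set of cells have sum $o(1)$, then $\Pi_Q$ avoids that set with probability tending to one.*

*Proof.* For real $t$, put $M_{ij}=Q_{ij}e^{tb_{ij}}$, so that $\mathrm Ee^{t\langle b,\Pi_Q\rangle}=\operatorname{per}M/\operatorname{per}Q$. The entries of $M$ have sum
$$
S'=S+t\langle b,Q\rangle+t^2v_n/2+o(1),\qquad\text{where }\langle b,Q\rangle=o(\sqrt n).
$$
The row and column sums of $Q\circ b\circ b$ are bounded in $\ell^1$ and tend to zero in $\ell^\infty$, hence in $\ell^2$. Also $\|M-Q\|_F\to0$. Thus the triples $(\alpha,\beta,B)$ of $M$ and $Q$ differ by $o(1)$ in Euclidean and Frobenius norm, and $M$ is regular.

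By Lemma A.1, the ratio of permanents is $(S'/S)^n\{1+o(1)\}=\exp\{S'-S+o(1)\}$. This gives the moment generating function, and (a) follows. For (b), apply the same argument to the matrix obtained from $Q$ by setting the given cells to zero. ∎

For a copula density $q$, let $\nu_q$ be the law of the two vectors of order statistics $(x,y)$ of an $n$-sample from $q$. Thus $\nu_1$ corresponds to independence. Put $Q_{ij}=q(x_i,y_j)/n$. Given $(x,y)$, the rank matrix has the law of $\Pi_Q$, and
$$
\mathcal L_q:=\mathrm d\nu_q/\mathrm d\nu_1=(n^n/n!)\operatorname{per}Q .
$$
Let $\mathcal Q_K$ be the class of copula densities with $\int q^{5/2}\le K$ and $\|q-1\|_{op}\le1-1/K$, where kernels are viewed as operators on $L^2[0,1]$. The second-moment calculation below goes back to [1]; see also [8].

**Lemma A.3.** *Let $q$ and $q'$ be sequences in $\mathcal Q_K$.*

*(a) Under $\nu_1$, the matrix $Q$ is regular in probability, and $S=n+O_p(1)$.*

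*(b) The laws $\nu_q$ and $\nu_1$ are mutually contiguous.*

*(c) If $\|q-q'\|_{L^2}\to0$, then $\|\nu_q-\nu_{q'}\|_{TV}\to0$.*

*Proof.* (a) Sorting is irrelevant here, so take the $x_i$ and $y_j$ independent and uniform. Put $g=q-1$ and $G_{ij}=g(x_i,y_j)/n$. Both marginal integrals of $g$ vanish, so
$$
\mathrm E(S-n)^2=\mathrm E|G\mathbf 1|^2=\mathrm E\|G\|_F^2=\|g\|_{L^2}^2 .
$$
By the Marcinkiewicz–Zygmund and Jensen inequalities, both $\mathrm E\sum_i|(G\mathbf 1)_i|^{5/2}$ and $\mathrm E\sum_i(\sum_jG_{ij}^2)^{5/4}$ are $O(n^{-1/4})$. The same holds for columns. It follows that $\|B-G\|_F=O_p(n^{-1/2})$, and only the operator norm remains to be checked.

Truncating $g$ at $n^{1/8}$ changes $g$ and $G$ by $o_p(1)$ in Hilbert–Schmidt norm. An empirical second-moment operator of $n$ i.i.d. vectors of norm at most $n^{1/8}$ lies within $O_p(n^{-1/4})$ of its mean. Apply this first to the vectors $n^{-1/2}(g(x_i,y_j))_i$ given $x$, and then to the functions $g(x_i,\cdot)$. This yields $\|G\|_{op}=\|g\|_{op}+o_p(1)$.

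(b), (c) The function $\mathcal L_q$ is the kernel of $q^{\otimes n}$ restricted to symmetric functions. The operator $q$ is the identity on constants and equals $g$ on their orthogonal complement. So this restriction is the direct sum of the symmetric tensor powers $g^{\vee k}$, $0\le k\le n$. Put
$$
D(g,g')=\sum_{k\ge0}\operatorname{tr}\,(g^*g')^{\vee k}=\det(I-g^*g')^{-1}.
$$
Then
$$
\int\mathcal L_q^2\,\mathrm d\nu_1\le D(g,g),\qquad\int(\mathcal L_q-\mathcal L_{q'})^2\,\mathrm d\nu_1\le D(g,g)-2D(g,g')+D(g',g').
$$
On $\mathcal Q_K$, the function $D$ is bounded and uniformly continuous for the $L^2$ norm. This proves (c) and one direction of (b). For the other direction, (a) and Lemma A.1 show that $1/\mathcal L_q=O_p(1)$ under $\nu_1$. ∎

### An expansion of the bootstrap law

We treat together the degree $m=n$ and the degrees allowed in Theorem 3.5.

*Step 1: reduction to Condition 3.1(a).* Assume (b). Let $\chi$ be smooth and nonincreasing, equal to one near $0$ and to zero on $[\varepsilon/4,1]$. In a draw from $C$, replace each coordinate $u$, with probability $\chi(u)$, by an independent variable with density proportional to $\chi$. Do the same, in mirror image, near $1$. The margins remain uniform.

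With $\chi_0(u)=1-\chi(u)-\chi(1-u)$, the new density is a positive combination of
$$
\chi_0(u)\chi_0(v)c(u,v),\qquad-\chi_0(u)\chi(v)\int\dot C_1(u,t)\chi'(t)\,\mathrm dt,\qquad\chi(u)\chi(v),
$$
and the analogous terms for the other edges and corners. Here a dot denotes a partial derivative. The new density satisfies (a).

With probability tending to one, the two coupled samples have the same ranks, except for permutations within the lowest and within the highest $\varepsilon n/2$ ranks. They then give the same $Z_n$.

Couple the resamples so that they differ only in coordinates generated from those extreme ranks. By Hoeffding's inequality, each such coordinate lies within $3\varepsilon/4$ of its endpoint, except with probability at most $e^{-m/K}$. So the two values of $T_n^\#$ agree with probability tending to one. Since $|a|_\infty\le\sqrt n$, their centrings differ by $O(n^{3/2}e^{-m/K})=o(1)$.

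We may therefore assume (a). Put $c_-=\min c$, $A=A(C)$ and $Z(b)=\langle b,\Pi-A\rangle$.

*Step 2: the original sample.* Call a sequence of matrices $b$ *flat* if $\|b\|=O(1)$ and $|b|_\infty\to0$. Let $\tilde b=b-f\mathbf 1^\top-\mathbf 1g^\top$ be the residual of the least-squares fit of row and column effects, with weights $A$. Then $A\circ\tilde b$ has zero row and column sums, that is,
$$
f=(A\circ b)\mathbf 1-Ag,\qquad g=(A\circ b)^\top\mathbf 1-A^\top f. \tag{4}
$$
Clearly $\|\tilde b\|\le K\|b\|$. Both $A$ and $A^\top$ contract the oscillation of a vector by the factor $1-c_-$, so (4) also gives $|\tilde b|_\infty\le K|b|_\infty$. Define $\tau^2(b)=\langle\tilde b\circ\tilde b,A\rangle$ and
$$
\ell_b(x,y)=\frac1n\sum_{i,j}\tilde b_{ij}\Big\{\dot c_1(\tfrac in,\tfrac jn)(x_i-\tfrac in)+\dot c_2(\tfrac in,\tfrac jn)(y_j-\tfrac jn)\Big\}.
$$
Let $\mathbb U$ be a $C$-Brownian bridge. Let $\mathbb W$ be the matrix of values of $\dot c_1(u,v)\mathbb U(u,1)+\dot c_2(u,v)\mathbb U(1,v)$ at the points $(i/n,j/n)$, and put $\omega^2(b)=n^{-3}\mathrm E\langle\tilde b,\mathbb W\rangle^2$.

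Since $\sum|b_{ij}|\le n^{3/2}\|b\|$, we have $\tau(b)+\omega(b)\le K\|b\|$. By the same bound and the joint weak convergence of the marginal quantile processes,
$$
\int e^{\mathrm it\ell_b}\,\mathrm d\nu_c=e^{-t^2\omega^2(b)/2}+o(1)\qquad\text{if }\|b\|=O(1). \tag{5}
$$

Let $b$ be flat, and put $Q_{ij}=c(x_i,y_j)/n$. We have $c\in\mathcal Q_K$ and $n|Q-A|_\infty=o_p(1)$. Hence Lemma A.2(a) applies to $\tilde b$, with $v_n=\tau^2(b)+o_p(1)$. A Taylor expansion gives $\langle\tilde b,Q-A\rangle=\ell_b(x,y)+o_p(1)$. Therefore
$$
\mathrm Ee^{\mathrm itZ(b)}=\exp[-t^2\{\tau^2(b)+\omega^2(b)\}/2]+o(1). \tag{6}
$$

Exchanging two columns changes the weight of a permutation by a bounded factor. So, for $k\le3$ distinct cells,
$$
\Pr(\Pi_{r_1s_1}=\dots=\Pi_{r_ks_k}=1)\le Kn^{-k}. \tag{7}
$$

Finally, for arbitrary finite families of matrices $b_\iota$ independent of $\Pi$,
$$
\sum_\iota Z(b_\iota)^2=O_p\Big(\sum_\iota\|b_\iota\|^2\Big). \tag{8}
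$$
For a single matrix, it suffices to show that $\|b\|\to0$ implies $Z(b)=o_p(1)$. The entries with $|b_{rs}|\le\|b\|$ are handled by (6). By (7), the others contribute at most $K\|b\|$ in $L^1$. For a family, apply the single-matrix case to $\sum_\iota N_\iota b_\iota$ with independent standard normal $N_\iota$. Given $\Pi$ and the family, the resulting variable is normal with variance $\sum_\iota Z(b_\iota)^2$.

*Step 3: the resampling density.* For general $m$, redefine $np_r$ as the density of a coordinate generated from rank $r$ by Algorithm 3.4. Let $p=(p_1,\dots,p_n)^\top$. Then $\sum_rp_r=1$, and the resampling density is $q(u,v)=np(u)^\top\Pi p(v)$. Put $\underline r=\min(r,n+1-r)$. The usual bounds on binomial probabilities, and Pinsker's inequality, give
$$
p_r(u)\le K\min\Big\{\frac{\sqrt m}{n\sqrt{u(1-u)}},\ \underline r^{-1/2}\Big\},\qquad\sum_r|p_r(u)-p_r(u')|\le\frac{\sqrt{2m}\,|u-u'|}{\sqrt{u'(1-u')}}. \tag{9}
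$$

We claim that $\liminf_n\Pr(q\in\mathcal Q_K)\to1$ as $K\to\infty$. Put $h=\{u(1-u)v(1-v)\}^{-1/2}$. By (7) and (9), $\mathrm Eq(u,v)^k\le Kh^{k-1}$ for $k=1,2,3$. Hence $\mathrm Eq^{5/2}\le Kh^{3/2}$, which is integrable.

For the operator norm, put $P=n\int pp^\top$. Then $\|q-1\|_{op}$ is the maximum of $f^\top P^{1/2}\Pi P^{1/2}g$ over unit vectors $f,g\perp\mathbf 1$. Let $\eta_n\to0$ be any positive sequence, and let $U$ project onto the eigenspaces of $P$ with eigenvalues at least $1-\eta_n$. The rank of $U$ is $o(\sqrt n)$. For $m=n$ this follows from $\lambda_k\le e^{-k^2/n}$, and otherwise from $\operatorname{tr}P\le K\sqrt m$. So (8) gives $\|U(\Pi-A)U\|_F=o_p(1)$.

If the maximum exceeds $1-\eta_n^2$, then the maximizers satisfy $f^\top(I-P)f\le2\eta_n^2$, and likewise for $g$. Hence $P^{1/2}f$ and $Uf$ are both $f+o(1)$, and likewise for $g$. The maximum is then
$$
f^\top Ag+o_p(1)\le1-c_-+o_p(1).
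$$
Thus it exceeds $1-\eta_n^2$ with probability tending to zero, and the claim follows.

From now on, $(x,y)$ denotes the order statistics of the resample, and $\mathbb P$ is the joint law of $(\Pi,x,y)$. Let $\mathbb P_1$ and $\mathbb P_c$ be the laws under which $(x,y)$ is independent of $\Pi$, with law $\nu_1$ and $\nu_c$ respectively. By the claim and Lemma A.3(b), these three laws are mutually contiguous. Hence $o_p$ and $O_p$ mean the same under all three, and we may apply (8) to matrices that depend on $(x,y)$.

Put $Q_{ij}=q(x_i,y_j)/n$. We can now reduce to flat scores. Choose $\varepsilon_n\to0$ such that the part $a'$ of $a$ with entries exceeding $\varepsilon_n$ in absolute value satisfies $\|a'\|^2\le\varepsilon_n^3$. It has $o(n)$ nonzero entries, and $\sum|a'_{rs}|=o(n)$. By (8), $Z(a')=o_p(1)$. Since $\mathrm Eq\le K$, both the bootstrap centring for $a'$ and the sum of $Q$ over the support of $a'$ are $o_p(1)$. By Lemma A.2(b), $a'$ contributes $o_p(1)$ to $Z_n^\#$. Removing $a'$, recentring and rescaling changes $\Delta_n$ by $o(1)$.

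We thus assume that $a$ is flat, and write
$$
b=\tilde a,\qquad\tau=\tau(a),\qquad\omega=\omega(a),\qquad\ell=\ell_a,\qquad\sigma_n^2=\tau^2+\omega^2 .
$$
Since $\tau^2\ge c_-$, formula (6) proves the first assertion of Theorem 3.2.

*Step 4: conditioning on the order statistics.* Let $P_x$ be the matrix with rows $p(x_i)^\top$, and let $P_0$ be the doubly stochastic matrix with rows $n\int_{J_i}p^\top$. Then
$$
Q=P_x\Pi P_y^\top,\qquad A(\mathbb C_{n,m})=P_0\Pi P_0^\top .
$$
For a matrix $e$, write $e^{xy}=P_x^\top eP_y$ and $e^0=P_0^\top eP_0$.

The rows of $P_x$ sum to one. By (9) and Rosenthal's inequality, its column sums $\kappa_r(x)$ satisfy
$$
\mathrm E\{\kappa_r(x)-1\}^6\le K\underline r^{-3/2}. \tag{10}
$$
Hence $\kappa(x)=\max_r\kappa_r(x)$ is bounded in $L^6$. For any matrix $D$ and vector $v$, the Cauchy–Schwarz inequality gives
$$
|D^\top v|^2\le\Big(\max_r\sum_i|D_{ir}|\Big)\sum_iv_i^2\sum_r|D_{ir}| . \tag{11}
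$$
In particular, $\|e^{xy}\|^2\le\kappa(x)\kappa(y)\|e\|^2$. Also $|e^{xy}|_\infty\le\kappa(x)\kappa(y)|e|_\infty$.

Call a sequence of indices $i$ *inner* if $\underline i\to\infty$, and a sequence of pairs inner if both components are. For flat $e$,
$$
n^{-1}\sum_{i,j}e_{ij}^2\eta_{ij}\to0\quad\text{if the }\eta_{ij}\text{ are bounded and tend to zero along inner sequences.} \tag{12}
$$
Indeed, any fixed number of rows and columns contributes $O(|e|_\infty^2)$.

Put $\bar c(u,v)=np(u)^\top Ap(v)$ and $\bar Q=P_xAP_y^\top$, so that $\bar Q_{ij}=\bar c(x_i,y_j)/n$. The function $\bar c$ is a Bernstein polynomial. Its coefficients are the averages of $c$ over the cells of the grid of mesh $1/m$, exactly if $m=n$ and up to $O(1/n)=o(1/m)$ otherwise. Differencing the coefficients shows that $\bar c\to c$ in $C^1([0,1]^2)$.

We check the hypotheses of Lemma A.2(a) for $Q$ and $b$. Regularity follows from Step 3 and Lemma A.3(a). Since $n|\bar Q-A|_\infty=o_p(1)$, the conditions on $b$ hold for $\bar Q$, with $v_n=\tau^2+o_p(1)$. By (8),
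$$
\langle b\circ b,Q-\bar Q\rangle=Z\big((b\circ b)^{xy}\big)=o_p(1).
$$
The $i$th row sum of $b\circ(Q-\bar Q)$ is $Z(p(x_i)b_{i\cdot}P_y)$, where $b_{i\cdot}$ is the $i$th row of $b$. By (8), the sum of squares of these row sums is
$$
O_p\Big(\kappa(y)\,n^{-1}\sum_{i,j}b_{ij}^2|p(x_i)|^2\Big),
$$
which is $o_p(1)$ by (9) and (12). Columns are treated in the same way.

Finally, a Taylor expansion of $\bar c$ gives $\langle b,\bar Q-P_0AP_0^\top\rangle=\ell(x,y)+o_p(1)$. Therefore
$$
\mathrm E\big(e^{\mathrm itZ_n^\#}\mid\Pi,x,y\big)=\exp\big[-t^2\tau^2/2+\mathrm it\{\ell(x,y)+Z(b^{xy}-b^0)\}\big]+o_p(1). \tag{13}
$$

*Step 5: decoupling the order statistics from the data.* Divide $[0,1]$ at those points $\frac12(1+1/\log n)^{-k}$, $k\ge0$, that exceed $1/n$, and at their mirror images. There are $O(\log^2n)$ bins, and the bin containing $u$ has length at most $\min(u,1-u)/\log n+2/n$. Redraw every coordinate of $x$ and $y$ uniformly in its bin and sort again. Call the result $(\hat x,\hat y)$.

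Put $s_i^2=i(n+1-i)/n$. Let $i$ be inner, and let $u=(i+zs_i)/n$ with $z$ fixed. The numbers of coordinates of $x$ and of $\hat x$ below $u$ differ by a centred variable with variance $o(s_i^2)$. Each number is asymptotically $N(i+zs_i,s_i^2)$. Thus the events $\{x_i\le u\}$ and $\{\hat x_i\le u\}$ differ with probability tending to zero. As $z$ is arbitrary, $x_i-\hat x_i=o_p(s_i/n)$.

Since $\mathrm E(x_i-\hat x_i)^2\le Ks_i^2/n^2$ for all $i$, it follows that $\sqrt n\max_i\mathrm E|x_i-\hat x_i|\to0$. Hence $\ell(x,y)-\ell(\hat x,\hat y)=o_p(1)$. By (9), (11) and (12), also $\|b^{xy}-b^{\hat x\hat y}\|=o_p(1)$. In view of (8), we may replace $(x,y)$ by $(\hat x,\hat y)$ on the right of (13), under each of the three laws.

Given the data, $(\hat x,\hat y)$ has law $\nu_{\hat q}$ under $\mathbb P$ and law $\nu_{\hat c}$ under $\mathbb P_c$. Here the hat denotes averaging over products of bins, which preserves $\mathcal Q_K$. Let $f_k$ be the indicator of the $k$th bin, normalized in $L^2$, and put $v_k=\sqrt n\int pf_k$. Then $|v_k|\le1$, and (8) gives
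$$
\|\hat q-\hat c\|_{L^2}^2\le2\sum_{k,l}Z(v_kv_l^\top)^2+2\|\bar c-c\|_{L^2}^2=O_p(n^{-1}\log^4n)+o(1).
$$
By Lemma A.3(c), $\|\nu_{\hat q}-\nu_{\hat c}\|_{TV}=o_p(1)$. Integrating (13) now proves the following.

**Proposition A.4.** *After the reductions in Steps 1 and 3, for every real $t$,*
$$
\mathrm E^\#e^{\mathrm itZ_n^\#}=e^{-t^2\tau^2/2}\int\exp\big[\mathrm it\{\ell(x,y)+Z(b^{xy}-b^0)\}\big]\,\mathrm d\nu_c(x,y)+o_p(1).
$$
*In particular, by (5) and (8), the bootstrap is consistent whenever $\|b^{xy}-b^0\|=o_p(1)$.*

### Proof of Theorem 3.5

Let $i$ be inner and $u'\in J_i$. Then $\mathrm E(x_i-u')^2\le Ku'(1-u')/n$. By (9), the expected $\ell^1$ distance between the $i$th rows of $P_x$ and $P_0$ is at most $K\sqrt{m/n}$, which tends to zero. Write
$$
b^{xy}-b^0=(P_x-P_0)^\top bP_y+P_0^\top b(P_y-P_0).
$$
By (11) and (12), both terms are $o_p(1)$ in the norm $\|\cdot\|$. Proposition A.4 completes the proof. ∎

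### Locally Gaussian kernels

From now on, $m=n$. We consider sequences of nonnegative kernels $\mathcal G$ on $\{1,\dots,n\}^2$, acting on $n\times n$ matrices. Let $\Sigma$ be a continuous map from $[0,1]^2$ to the positive definite $2\times2$ matrices, and let $\varphi_{\Sigma(u,v)}$ be the corresponding centred normal density. Say that $\mathcal G$ has *type* $\Sigma$ if

- its row and column sums are bounded, and tend to one along inner sequences;
- $\liminf s_is_j\,\mathcal G_{(i,j),(i',j')}\ge\varphi_{\Sigma(u,v)}(z)$ whenever $(i,j)$ is inner, $(i,j)/n\to(u,v)$ and $((i'-i)/s_i,(j'-j)/s_j)\to z$.

Put $\mathcal P_{xy}=P_x\otimes P_y$ and $\mathcal P=P\otimes P$, so that $e^{xy}=\mathcal P_{xy}^\top e$. Let $R(u,v)$ be the correlation matrix with off-diagonal entry
$$
\varrho(u,v)=\frac{C(u,v)-uv}{\sqrt{u(1-u)v(1-v)}} .
$$
As $c$ is bounded and positive, $\varrho$ extends continuously by zero to the boundary, and $|\varrho|<1$.

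**Lemma A.5.** *(a) Kernels of every type exist. Transposition preserves types, and types add under composition.*

*(b) For flat $e$ and $\mathcal G$ of type $\Sigma$, the quantity $\mathcal E_e(\Sigma)=n^{-1}\langle e,\mathcal Ge\rangle$ is determined by $\Sigma$ up to $o(1)$. If $\Sigma'-\Sigma$ is everywhere positive definite, then $\mathcal E_e(\Sigma')\le\mathcal E_e(\Sigma)+o(1)$.*

*(c) The kernels $P_0\otimes P_0$, $\int\mathcal P_{xy}\,\mathrm d\nu_c$ and $\mathcal P=\int\mathcal P_{xy}\,\mathrm d\nu_1$ have types $I$, $I+R$ and $2I$, respectively. The mean of $\mathcal P_{xy}\mathcal P_{xy}^\top$ has type $2I$ under both $\nu_c$ and $\nu_1$.*

*Proof.* (a) Take the kernel
$$
(s_is_j)^{-1}\varphi_{\Sigma(i/n,j/n)}\big((i'-i)/s_i,(j'-j)/s_j\big),
$$
restricted to $|i'-i|\le\underline i/2$ and $|j'-j|\le\underline j/2$. On this set, $s_{i'}/s_i$ and $s_{j'}/s_j$ are bounded away from zero and infinity. The conditions on the sums follow by dominated convergence.

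In the situation of the definition, $(i',j')$ is also inner, and $s_{i'}/s_i$ and $s_{j'}/s_j$ tend to one. This gives the statement on transposition.

By Scheffé's lemma, the rescaled rows and columns of a kernel of type $\Sigma$ converge in $L^1$ to $\varphi_{\Sigma(u,v)}$ along inner sequences with $(i,j)/n\to(u,v)$. This gives the conditions on the sums for a composition. Fatou's lemma gives the lower bound.

(b) The rows of two kernels of the same type are thus at $\ell^1$ distance $o(1)$ along inner sequences. The first claim follows from (11) and (12).

Next, $\mathcal Ge$ is flat. By the Cauchy–Schwarz inequality, $\|\mathcal Ge\|^2$ is at most $n^{-1}\sum e_{ij}^2\eta_{ij}$, where the $\eta_{ij}$ are the row sums of $\mathcal G^\top\mathcal G$. So $\|\mathcal Ge\|\le\|e\|+o(1)$ by (12). Now take $\mathcal G$ of type $\Sigma/2$ and $\mathcal G'$ of type $\Sigma'-\Sigma$. Up to $o(1)$,
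$$
\mathcal E_e(\Sigma')=n^{-1}\langle\mathcal Ge,\mathcal G'\mathcal Ge\rangle\le\|\mathcal Ge\|^2=\mathcal E_e(\Sigma).
$$

(c) Let $i$ be inner, $(nu-i)/s_i\to\zeta$ and $(r-i)/s_i\to z$. The binomial local limit theorem gives $s_ip_r(u)\to\Phi'(z-\zeta)$. This settles $P_0\otimes P_0$.

By the central limit theorem for the marginal counts, $((nx_i-i)/s_i,(ny_j-j)/s_j)$ converges to $N(0,R(u,v))$ under $\nu_c$, and to $N(0,I)$ under $\nu_1$. Together with (10), this gives the types $I+R$ and $2I$. The identity $\int P_x\,\mathrm d\nu_1=P$ holds because $x_i$ has density $np_i$.

If $i'-i=O(s_i)$, then $n(x_{i'}-x_i)=i'-i+O_p(s_i^{1/2})$. The local limit theorem and Fatou's lemma then give the lower bound for the mean of $\mathcal P_{xy}\mathcal P_{xy}^\top$. The $i$th row sum of the symmetric matrix $P_xP_x^\top$ is $\sum_rp_r(x_i)\kappa_r(x)$, which is at most $\kappa(x)$. It tends to one in probability by (10), because the weights $p_r(x_i)$ are uniformly $O_p(1/s_i)$ and concentrate on $|r-i|=O(s_i)$. Uniform integrability finishes the proof. ∎

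### Proof of Theorems 3.2 and 3.3

Put $\mathcal D=\mathcal P-\mathcal P^2$ and $\Delta(e)=n^{-1}\langle e,\mathcal De\rangle$, so that $\Delta_n=\Delta(a)$. The operator $\mathcal D$ is positive semidefinite and bounded. Hence, for bounded $\|e\|$, we have $\Delta(e)\to0$ if and only if $\|\mathcal De\|\to0$. Define $d_{ij}=(nA_{ij})^{1/2}b_{ij}$, so that $\|d\|=\tau$.

*Step 1: the criterion does not depend on $c$.* Let $W$ be $nA$ or its entrywise square root. Its entries are bounded away from zero and infinity, and $|W_{ij}-W_{rs}|\le K(|i-r|+|j-s|)/n$. We also have
$$
\max_i\sum_r(P_x)_{ir}\,|r-i|/n=o_p(1), \tag{14}
$$
and the same holds for $P$. Applying (11) on $\{1,\dots,n\}^2$ gives, uniformly in $\|e\|\le K$,
$$
\|W\circ e^{xy}-(W\circ e)^{xy}\|=o_p(1),\qquad\|W\circ\mathcal De-\mathcal D(W\circ e)\|\to0 . \tag{15}
$$
Hence $\Delta(d)\to0$ if and only if $\Delta(b)\to0$.

Centring rows and columns is an orthogonal projection that commutes with $\mathcal D$ and maps $b$ to $a$. So $\|\mathcal Da\|\le\|\mathcal Db\|$.

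Conversely, suppose that $\|\mathcal Da\|\to0$. Write $b=a-f\mathbf 1^\top-\mathbf 1g^\top$ with $|f|+|g|=O(1)$. By (4), (14) and (15),
$$
\|\mathcal D(f\mathbf 1^\top)\|=|(P-P^2)f|\le\|\mathcal D(nA\circ a)\|+\|A-PA\|_F\,|g|\to0 .
$$
The same holds for $g$. Therefore
$$
\Delta_n\to0\iff\Delta(b)\to0\iff\Delta(d)\to0 . \tag{16}
$$

*Step 2: sufficiency.* By Lemma A.5,
$$
\int\|b^{xy}-b^0\|^2\,\mathrm d\nu_1=2\mathcal E_b(2I)-2\mathcal E_b(3I)+o(1)\le2\mathcal E_b(2I)-2\mathcal E_b(4I)+o(1).
$$
The right-hand side is $2\Delta(b)+o(1)$. With (16) and Proposition A.4, this proves that (iii) implies (i). Trivially, (i) implies (ii).

*Step 3: two bootstrap replicates.* Let $(x,y)$ and $(x',y')$ be independent, with law $\nu_c$. Put
$$
e=b^{xy}-b^{x'y'},\qquad V_n=\|d^{xy}-d^{x'y'}\|^2,\qquad\Lambda_n=\ell(x,y)-\ell(x',y').
$$
The matrix $e$ is flat in probability. Since $P_x\mathbf 1=P_y\mathbf 1=\mathbf 1$, the matrix $(A\circ b)^{xy}$ has zero row and column sums. By (15), $e$ is therefore within $o_p(1)$ of a matrix that equals its own residual. Hence $\|\tilde e-e\|=o_p(1)$. Another application of (15) gives $\tau^2(e)=V_n+o_p(1)$.

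Furthermore,
$$
n^{-3/2}|\langle e,\mathbb W\rangle|\le\|b\|\,\big|P_x\mathbb WP_y^\top-P_{x'}\mathbb WP_{y'}^\top\big|_\infty .
$$
By (14), continuity of the Gaussian field and dominated convergence, $\omega(e)=o_p(1)$.

Now take the squared modulus in Proposition A.4, take expectations, and apply (6) to $e$. This gives
$$
\mathrm E\big|\mathrm E^\#e^{\mathrm itZ_n^\#}\big|^2=\mathrm E\exp\{\mathrm it\Lambda_n-t^2(2\tau^2+V_n)/2\}+o(1). \tag{17}
$$

By (10), $V_n$ is bounded in $L^3$. By Lemma A.5, and because $2I-R$ is positive definite,
$$
\tfrac12\mathrm EV_n=\mathcal E_d(2I)-\mathcal E_d(2I+2R)+o(1)\le\mathcal E_d(2I)-\mathcal E_d(6I)+o(1).
$$
Up to $o(1)$, the last difference is $n^{-1}\langle d,(\mathcal P-\mathcal P^3)d\rangle$. The spectrum of $\mathcal P$ lies in $[0,1]$, so
$$
\tfrac12\mathrm EV_n\le\frac{2}{3\sqrt3}\,\tau^2+o(1). \tag{18}
$$
If both pairs have law $\nu_1$ instead, the same calculation gives
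$$
\tfrac12\int V_n\,\mathrm d(\nu_1\otimes\nu_1)=\Delta(d)+o(1). \tag{19}
$$

*Step 4: proof of Theorem 3.3.* By (13) and (8), $Z_n^\#=O_p(1)$, so $(H_n)$ is tight. Suppose that $H_n\rightsquigarrow H$ and $\Delta_n\to\Delta$. Pass to a further subsequence along which $\tau\to\tau_0$, $\omega\to\omega_0$ and $(\Lambda_n,V_n)\rightsquigarrow(\Lambda,V)$. Put $\sigma^2=\tau_0^2+\omega_0^2$. By (5), $\Lambda\sim N(0,2\omega_0^2)$.

By (17), the difference of two conditionally independent draws from $H$ has the law of
$$
\{\Lambda+(2\tau_0^2+V)^{1/2}N\}/\sigma ,
$$
where $N$ is standard normal and independent of $(\Lambda,V)$. Taking second moments,
$$
\mathrm E\operatorname{Var}(H)=1+\frac{\mathrm EV}{2\sigma^2},\qquad\mathrm EV=\lim\mathrm EV_n .
$$
Together with (18), this gives both bounds.

By uniform integrability, $\mathrm EV=0$ if and only if $V_n\to0$ in probability. By mutual contiguity, this holds under $\nu_c\otimes\nu_c$ if and only if it holds under $\nu_1\otimes\nu_1$. By (19) and (16), the latter is equivalent to $\Delta=0$.

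Under independence, $d=b=a$, $\tau=1$ and $\omega=0$. So (19) gives $\mathrm E\operatorname{Var}(H)=1+\Delta$. By (13), $H_n$ is then asymptotically a mixture of translates of $N(0,1)$. Each translate gives $[-z,z]$ a mass of at most $2\Phi(z)-1$.

*Step 5: necessity.* If (ii) holds, the squared modulus of the characteristic function of $H_n$ tends to $e^{-t^2}$ in probability. Every limit $H$ then has $\mathrm E\operatorname{Var}(H)=1$. By Theorem 3.3, every limit point of $\Delta_n$ is zero, which is (iii).

Finally, $-\log\lambda_k\ge k^2/n$ for all $k$, and $-\log\lambda_k=k^2/n+o(1)$ for $k=O(\sqrt n)$. Hence
$$
\Delta_n=\sum_{k,l}\hat a_{kl}^2\big\{e^{-(k^2+l^2)/n}-e^{-2(k^2+l^2)/n}\big\}+o(1).
$$
The function $e^{-t}-e^{-2t}$ is positive on $(0,\infty)$ and vanishes at both ends. Thus (iii) and (iv) are equivalent. ∎
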